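\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\T{\mathrm{T}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\C{\mathcal{C}}

\title{The Price of Estimating Treatment and Spillover Effects\\ in One Experiment under Linear Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network experiment is often asked to measure both the global treatment effect and the spillover effect, and a design suited to one can be useless for the other. We determine the cost of this conflict over all designs and all estimators in the linear-in-means model with constant coefficients. We assume that the degrees satisfy $D_{\max}^2=o(nD_{\min})$, and that the second-moment matrix of the errors lies in a known compact convex class that contains the identity and has average diagonal at most $\sigma^2=O(1)$. Up to a factor $1+o(1)$, one experiment estimates each effect with root mean squared error at most that effect's own minimax value plus $\sigma\sqrt{2/n}$. Under these assumptions the constant $\sqrt2$ is best possible. For uncorrelated homoskedastic errors, on networks that split into many well-separated clusters, we find the exact worst-case trade-off curve: both effects can be estimated with $75\%$ efficiency. We also give a randomized polynomial-time algorithm that matches any attainable pair of mean squared errors within a factor $\pi/2+\delta$, for fixed $\delta>0$, and show that improving $\pi/2$ is NP-hard. The algorithm rests on a version of Nesterov's theorem in which a single sign vector preserves an entire Gram matrix.
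\end{abstract}

\section{Introduction}\label{sec:intro}
When experimental units are linked by a network, treating one unit can change the outcomes of others (Hudgens and Halloran, 2008). Two quantities are then of interest. The global treatment effect compares treating everyone with treating no one, and the spillover effect is the part of this contrast that passes through neighbors. They appear to call for different experiments. Cluster randomization (Ugander et al., 2013; Eckles et al., 2017) serves the first by making a unit's treatment agree with that of its neighbors, which removes the variation needed for the second.

This conflict motivates the work of Liu, Hu and Zhang (2026) on the ego-cluster design of Saint-Jacques et al.\ (2019). In a linear-in-means model, they express the asymptotic variances of both regression estimators through the cluster structure, and they construct clusters greedily. Their analysis leaves two questions. How much precision \emph{must} be lost when one experiment serves both purposes? And how close to the best compromise can an efficient algorithm come? These questions cannot be settled within the ego-cluster family, which can be suboptimal by a factor of order $\sqrt n$ (Section~\ref{sec:examples}).

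Several lines of work bear on them. Baird et al.\ (2018) study trade-offs between estimands for saturation designs on disjoint groups. Parker et al.\ (2017) and Basse and Airoldi (2018) develop model-based design criteria on general networks. Kandiros et al.\ (2025, 2026) study design and minimax rates for one prespecified effect under arbitrary neighborhood interference. Without interference, Bhat et al.\ (2020) obtain a $2/\pi$ guarantee for the precision of a single coefficient by semidefinite rounding (Nesterov, 1998), and Thiyageswaran et al.\ (2026) apply such rounding to the global effect on networks. Closest to our setting, Borusyak et al.\ (2026) optimize the design and the instrument in linear exposure models, including models with several exposures, against a class of error distributions. Their criterion is an approximate variance, formed from moments taken over the design. The exact mean squared error behaves differently when there are two unknown coefficients, because the regressors must be far from collinear in the assignment actually drawn.

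We make three contributions. First, we find the sharp price of joint estimation. Under the degree and error conditions of Section~\ref{sec:frame}, and up to a factor $1+o(1)$, it is at most $\sigma\sqrt{2/n}$ in root mean squared error, and no smaller constant is valid. So the conflict never changes a rate of convergence, and it vanishes to first order whenever the minimax error is of larger order than $n^{-1/2}$. Second, for uncorrelated homoskedastic errors on well-separated networks, we find the whole worst-case trade-off curve. Third, we show that the efficiency frontier can be approximated in polynomial time within any factor above $\pi/2$, and within no factor below it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant $\pi/2$ is familiar for one quadratic form. What is new is that one assignment achieves it for a whole information matrix.

All results concern exact mean squared error, and the lower bounds cover biased and nonlinear estimators. Apart from the second result, the guarantees allow correlated errors and unobserved confounders. Like Liu et al.\ (2026), we take the linear outcome model to be correct.

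Section~\ref{sec:frame} sets up the problem, Section~\ref{sec:theo} gives the price of joint estimation, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conclu} concludes. All proofs are in the Supplement that follows.

\section{Model and Experimental Design}\label{sec:frame}
\subsection{Notation, Setup, and Model}
Let $A$ be the adjacency matrix of a known simple undirected network on $n$ units, with degrees $D_i\ge1$, and let $P=\diag(D_1,\ldots,D_n)^{-1}A$. For treatments $T\in\{0,1\}^n$, the vector $\rho=PT$ lists the fractions of treated neighbors. The outcomes are
\begin{equation}\label{equ:model}
Y_i=\alpha+\beta T_i+\gamma\rho_i+\epsilon_i .
\end{equation}
The spillover effect is $\gamma$ and the global treatment effect is $\tau=\beta+\gamma$. We write $\theta$ for either, so that $\theta=c_\theta^\T(\beta,\gamma)^\T$ with $c_\tau=(1,1)^\T$ and $c_\gamma=(0,1)^\T$. An \emph{assignment} is coded as $x=2T-1_n\in\{\pm1\}^n$. Let $\Pi=I-1_n1_n^\T/n$, and let $e_j$ be the $j$th coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\succeq$ the positive semidefinite order.

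\begin{assumption}\label{ass:net}
$\Delta_n:=D_{\max}^2/(nD_{\min})\to0$.
\end{assumption}
Assumption~\ref{ass:net} holds for regular networks of degree $o(n)$ and for all networks with $D_{\max}=o(\sqrt n)$. It is implied by Assumption 5 of Liu et al.\ (2026). Indeed, the neighbors of any unit form a clique in their dependency graph, so their third-moment condition forces $D_{\max}^4=o(n^2)$.

\begin{assumption}\label{ass:error}
The error vector is independent of the experimenter's randomization, and $\E(\epsilon\epsilon^\T)$ belongs to a known compact convex set $\C$ of positive semidefinite matrices. Moreover, $I\in\C$ and $\sigma^2:=\max_{\Sigma\in\C}\tr(\Sigma)/n$ is bounded in $n$.
\end{assumption}
The errors need not have mean zero. The class $\{I\}$ covers i.i.d.\ errors, in units of their standard deviation. Requiring $\Sigma_{ii}\le1$, and $\Sigma_{ij}=0$ beyond network distance two, gives local dependence. The class $\{I+S:S\succeq0,\ \tr S\le(\sigma^2-1)n\}$ adds an arbitrary unobserved confounder to independent noise. The class $\{\Sigma\succeq 0:\tr\Sigma\le n\}$ includes all fixed baseline outcomes with mean square at most one.

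\subsection{Designs and Risks}
A \emph{procedure} consists of a probability distribution for $x$ and estimators $\hat\tau,\hat\gamma$, which may use $x$, $Y$ and the experimenter's random numbers. Its risks are
$$
R_\theta=\frac n4\,\sup\,\E(\hat\theta-\theta)^2,\qquad \theta\in\{\tau,\gamma\},
$$
where the supremum is over $(\alpha,\beta,\gamma)\in\mathbb R^3$ and all error distributions allowed by Assumption~\ref{ass:error}. On this scale a balanced experiment with no interference and unit error variance has risk one. A pair $(\bar R_\tau,\bar R_\gamma)$ is \emph{attainable} if one procedure has $R_\theta\le\bar R_\theta$ for both effects. Let
$$
a_\theta=\inf\sqrt{R_\theta},
$$
with the infimum over all procedures. Thus $2a_\theta/\sqrt n$ is the minimax root mean squared error of an experiment devoted entirely to $\theta$.

\subsection{Estimation}
Call $w\in\mathbb R^n$ \emph{calibrated} for $\theta$ at $x$ if $w^\T1_n=0$ and $(w^\T x,w^\T Px)=nc_\theta^\T$. The estimator $2w^\T Y/n$ then has error $2w^\T\epsilon/n$. A procedure that uses such estimators, with $w$ drawn jointly with $x$, is called \emph{linear}. Its risk is $\max_{\Sigma\in\C}\E(w^\T\Sigma w)/n$. Reversing the signs of $x$ and $w$ with probability $1/2$ makes it unbiased without changing this risk.

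For $\Sigma\succ0$, let $\Omega$ be the Moore--Penrose inverse of $\Pi\Sigma\Pi$. The information matrix for $(\beta,\gamma)$ is proportional to
$$
M=M(x;\Sigma)=n^{-1}[x,Px]^\T\,\Omega\,[x,Px].
$$
Generalized least squares minimizes $w^\T\Sigma w/n$ over calibrated $w$, and the minimum is
\begin{equation}\label{equ:v}
v_\theta(x;\Sigma)=\sup_{t\in\mathbb R^2}\{2c_\theta^\T t-t^\T Mt\}
=\frac1{M_{22}}+\frac{(c_{\theta,1}-M_{12}/M_{22})^2}{M_{11}-M_{12}^2/M_{22}} .
\end{equation}
Here $0/0=0$, and $v_\theta=\infty$ when $\theta$ is not estimable. As a function of $M$, this quantity is lower semicontinuous and nonincreasing in the order $\succeq$. Substituting $M_{11}=1$, $M_{12}=1-\bar r_n$ and $M_{22}=b_n+(1-\bar r_n)^2$, in the notation of Liu et al.\ (2026), recovers their variance factors $1+\bar r_n^2/b_n$ and $1/b_n$.

Every procedure satisfies $R_\theta\ge\E\,v_\theta(x;\Sigma)$ for every positive definite $\Sigma\in\C$ (Lemma~\ref{lem:lower}). Since $M_{22}(x;I)\le\min\{1,\|\Pi P\|^2\}$, it follows that
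\begin{equation}\label{equ:alower}
a_\theta\ge\max\{1,\|\Pi P\|^{-1}\}.
\end{equation}

\section{Theoretical Results}\label{sec:theo}
\subsection{The Price of Joint Estimation}
\begin{theorem}\label{thm:price}
Suppose Assumptions~\ref{ass:net} and~\ref{ass:error} hold. There is a single linear procedure such that
$$
\sqrt{R_\theta}\le\{1+O(\Delta_n^{1/3})\}\Big(a_\theta+\frac{\sigma}{\sqrt2}\Big)\qquad\text{for both }\theta=\tau\text{ and }\theta=\gamma .
$$
The implied constant depends only on the bound on $\sigma$. Moreover, $a_\tau$ and $a_\gamma$ are of the same order, and $a_\tau/a_\gamma\to1$ if either tends to infinity.
\end{theorem}

In the original units the additive term is $\sigma\sqrt{2/n}$. When $\sigma=1$, the theorem and \eqref{equ:alower} show that each mean squared error is inflated by a factor of at most $(1+1/\sqrt2)^2+o(1)<3$. When $a_\theta\to\infty$, for example on networks with $\|\Pi P\|\to0$, one experiment is asymptotically minimax for both effects, including the constant.

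Tossing a coin between the two separately optimal designs would not prove the theorem, since each may leave the other effect unidentified. Splitting the network between them can destroy both when there is no sparse cut. We instead modify each design so that it also measures $\beta=\tau-\gamma$. Start from a linear procedure for $\theta$ with risk at most $a^2$, and put $k=a/(a+\sigma/\sqrt2)$.
\begin{enumerate}
\item Draw its assignment $y$ and weights $w$. Reverse each $y_i$ independently with probability $(1-\sqrt k)/2$ to obtain $x$, and set $\xi=x-\sqrt k\,y$.
\item Form $Z=[\,w/\sqrt k,\ \Pi\xi/(1-k)\,]$ and $H=n^{-1}Z^\T[\,Px,\ x-c_{\theta,1}Px\,]$. If $\|H-I\|_F>\Delta_n^{1/3}$, return to Step 1.
\item Run the experiment with $x$. Compute $(\hat\theta,\hat\beta)^\T=2H^{-1}Z^\T Y/n$, and obtain the other effect from $\tau=\beta+\gamma$.
\end{enumerate}
The procedure in Theorem~\ref{thm:price} chooses between the two modified designs with explicit probabilities. Step 1 is the ``hole punching'' that Eckles et al.\ (2017) suggested for cluster designs, and the second column of $Z$ is a recentered instrument in the sense of Borusyak and Hull (2023). The next theorem shows that in the worst case no other construction does better.

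\begin{theorem}\label{thm:sharp}
For every $c<1/\sqrt2$ there is a sequence of regular networks and classes $\C$ satisfying Assumptions~\ref{ass:net} and~\ref{ass:error}, with $\sigma\to1$ and $a_\tau,a_\gamma$ bounded, on which every procedure has $\sqrt{R_\theta}>a_\theta+c$ for at least one of the two effects.
\end{theorem}

\subsection{Well-Separated Networks}
We next consider networks on which cluster randomization is ideal for the global effect, such as collections of schools or villages. For a partition into clusters, the loss rate $r_i$ is the fraction of the neighbors of unit $i$ that lie outside its cluster, and $\bar r_n=\sum_ir_i/n$.

\begin{assumption}\label{ass:sep}
The network has a partition with largest cluster size $o(n)$ and $\bar r_n\to0$.
\end{assumption}

\begin{theorem}\label{thm:sep}
Suppose $\C=\{I\}$ and Assumption~\ref{ass:sep} holds. For every fixed $z\in(0,1/2]$ there is an assignment at which least squares has
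$$
R_\tau\le\{1+o(1)\}\frac{a_\tau^2}{1-z},\qquad R_\gamma\le\{1+o(1)\}\frac{a_\gamma^2}{4z(1-z)} .
$$
On disjoint cliques of common size $m$, where $m\to\infty$ and $m=o(n)$, every procedure that satisfies the first bound has $R_\gamma\ge\{1-o(1)\}a_\gamma^2/\{4z(1-z)\}$.
\end{theorem}
Taking $z=1/4$ gives efficiency $3/4$ for both effects. On cliques, the curve expresses a choice of saturation levels of the kind studied by Baird et al.\ (2018). The theorem says that cliques are the worst case, whatever the structure inside the clusters.

\section{Design Algorithm}\label{sec:alg}
\subsection{Approximating the Efficiency Frontier}
The results above start from optimal single-effect designs, and a particular network may admit a better compromise than they guarantee. We now compute a nearly optimal compromise from $A$ and $\C$ alone. Running times count arithmetic operations, evaluations of standard functions, random draws and Euclidean projections onto $\C$. Semidefinite programs need only be solved approximately.

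\begin{theorem}\label{thm:alg}
Fix $\delta>0$ and suppose Assumptions~\ref{ass:net} and~\ref{ass:error} hold. There is a randomized algorithm with expected running time $C(\delta,\sigma)\,n^{O(1)}$ with the following property for all large $n$. Given $(\bar R_\tau,\bar R_\gamma)\in(0,\infty]^2$, it either reports correctly that this pair is not attainable, or returns a linear procedure with
$$
R_\tau\le(\pi/2+\delta)\bar R_\tau\qquad\text{and}\qquad R_\gamma\le(\pi/2+\delta)\bar R_\gamma .
$$
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $\C=\{I\}$, and fix $c\in[1,\pi/2)$ and $\Delta>0$. On regular networks with $\Delta_n\le\Delta$, it is NP-hard to approximate any one of $a_\tau^2$, $a_\gamma^2$ and $\inf\max(R_\tau,R_\gamma)$ within a factor $c$. Hence $\pi/2$ cannot be reduced in Theorem~\ref{thm:alg} unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
Theorem~\ref{thm:hard} is obtained by embedding the hard instances of Bri\"et et al.\ (2017) in unweighted networks. Together the two theorems show that designing for both effects has the same approximation threshold as designing for either one.

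\subsection{Simultaneous Rounding}
For matrices $B_1,\ldots,B_p\in\mathbb R^{n\times n}$, let $\Gamma(x)$ be the $p\times p$ Gram matrix of $B_1x,\ldots,B_px$. The information matrix of any regression on $p$ linear exposures has this form, also after adjustment for covariates and a known error covariance. The main step in the proof of Theorem~\ref{thm:alg} is the following result.

\begin{theorem}\label{thm:round}
For every $p$ and $\delta>0$ there are $\iota>0$ and $C<\infty$ with the following property. Suppose $\|B_kx\|\le1$ for all $k$ and $x\in\{\pm1\}^n$, and $\|B_ke_j\|\le\iota$ for all $k$ and $j$. In expected time $Cn^{O(1)}$ one can compute a list of at most $C$ sign vectors such that, for every $y\in\{\pm1\}^n$, some $x$ on the list satisfies
$$
\Gamma(x)\succeq\frac2\pi\,\Gamma(y)-\delta I .
$$
\end{theorem}

Ordinary sign rounding gives such an inequality for $\E\,\Gamma(x)$, but every realization of $\Gamma(x)$ may be singular (Section~\ref{sec:examples}). Our algorithm has two steps. The first solves a bounded number of semidefinite programs to find a relaxed design whose covariance has no dominant direction, all large-scale structure having been moved into its mean. The second rounds with coordinate-specific thresholds, chosen so that the mean and the Gaussian fluctuation shrink by the \emph{same} factor, close to $\sqrt{2/\pi}$. The first step makes $\Gamma(x)$ concentrate, and the second preserves the order $\succeq$.

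Removing global correlation before rounding is an idea of Barak et al.\ (2011) and Raghavendra and Tan (2012), used for simultaneous Max-Cut by Bhangale et al.\ (2018). Our first step achieves it by a potential argument in the style of Frieze and Kannan (1999).

\section{Examples}\label{sec:examples}
Both examples use the regular networks $G_q(K)$ of Lemma~\ref{lem:lift}, with $\C=\{I\}$. These have one community of size $q^2$ for each row of a matrix $K$, and degree of order $q$. Up to an error $O(q^{-1/2})$ in operator norm, $P$ acts on community means as the row-normalized $K$ and annihilates everything else.

\emph{Ego-clusters can be far from the frontier.} Take two communities with $K_{11}=K_{22}=2$ and $K_{12}=1$, and let $g\in\{\pm1\}^n$ label them. Then $\|\Pi P-gg^\T/(3n)\|=O(q^{-1/2})$. Ego-clusters have size $O(q)$, so randomizing them independently with fair coins gives $\E(g^\T x)^2=O(qn)$ and $\E M_{22}=O(1/q)$. By \eqref{equ:v} and Jensen's inequality, both risks are at least of order $q\asymp\sqrt n$, for every choice of ego-clusters and estimators. In contrast, an assignment with community means near $\pm1/\sqrt2$ has $(M_{11},M_{12},M_{22})\to(1,1/6,1/18)$ and $(R_\tau,R_\gamma)\to(26,36)$.

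\emph{Ordinary rounding can have infinite risk.} Index four communities by $t\in\{\pm1\}^2$ and take $K_{tt'}=2+t_1t_1'-t_2t_2'$. The two label vectors satisfy $Pg_1=g_1/2$ and $Pg_2=-g_2/2$. A design with second moment $(g_1g_1^\T+g_2g_2^\T)/2$ has $\E M=\diag(1,1/4)$, which is optimal for $\gamma$ in the semidefinite relaxation when $q$ is large. Yet the sign of a Gaussian vector with this covariance is always $\pm g_1$ or $\pm g_2$. At each of these assignments neither effect is estimable.

\section{Conclusion}\label{sec:conclu}
In model \eqref{equ:model}, under Assumptions~\ref{ass:net} and~\ref{ass:error}, the conflict between the global treatment effect and the spillover effect has a sharp worst-case price, and the attainable compromises can be computed within a factor arbitrarily close to $\pi/2$.

Several questions remain. First, the example in Theorem~\ref{thm:sharp} has correlated errors, and we do not know the best constant for $\C=\{I\}$ on general networks. Second, the constant $C(\delta,\sigma)$ and the sample size required in Theorem~\ref{thm:alg} are very large. That theorem settles the complexity of the problem but does not provide a practical implementation. Finally, our arguments use constant coefficients and linear exposure, and they place no limit on the number of treated units.

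\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Preliminary Lemmas}
\begin{lemma}\label{lem:lower}
Every procedure satisfies $R_\theta\ge\E\,v_\theta(x;\Sigma)$ for every positive definite $\Sigma\in\C$.
\end{lemma}
\begin{proof}
Take $\epsilon\sim N(0,\Sigma)$ and the prior $N(0,LI_3)$ on $(\alpha,\beta,\gamma)$. The worst-case mean squared error is at least the expected posterior variance of $\theta$. This variance depends on the data only through $x$, and it increases to $4v_\theta(x;\Sigma)/n$ as $L\to\infty$. Apply monotone convergence.
\end{proof}

For $\delta\in(0,1/2]$ let $\C_\delta=\{(1-\delta)\Sigma+\delta I:\Sigma\in\C\}\subseteq\C$.

\begin{lemma}\label{lem:online}
Suppose that, for each pair $\Sigma_\tau,\Sigma_\gamma\in\C_\delta$, an oracle supplies a distribution of $x$ with $\E\,v_\theta(x;\Sigma_\theta)\le\bar R_\theta$ for both effects. Then $O(\sigma^4n^2/\delta^4)$ oracle calls and projections yield a linear procedure with $R_\theta\le(1+3\delta)\bar R_\theta$ for both effects. An effect with $\bar R_\theta=\infty$ is ignored.
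\end{lemma}
\begin{proof}
We run projected gradient ascent (Zinkevich, 2003) for each effect, starting from $S_\theta^1=I$. In round $t$, call the oracle at $\Sigma_\theta=(1-\delta)S^t_\theta+\delta I$. Let $w_\theta$ be the generalized least squares weights for $\Sigma_\theta$, and let $G^t_\theta=\E(w_\theta w_\theta^\T)/n$. Dropping the subscript $\theta$, we have $\langle G^t,(1-\delta)S^t+\delta I\rangle\le\bar R$. Therefore
$$
\langle G^t,S^t\rangle\le\bar R/(1-\delta),\qquad\|G^t\|_F\le\tr G^t\le\bar R/\delta .
$$
Let $S^{t+1}$ be the projection of $S^t+hG^t$ onto $\C$. For every $\Sigma\in\C$,
$$
\|S^{t+1}-\Sigma\|_F^2\le\|S^t-\Sigma\|_F^2-2h\langle G^t,\Sigma-S^t\rangle+h^2\bar R^2/\delta^2 .
$$
The diameter of $\C$ is at most $2\sigma^2n$. Sum over $J=\lceil4\sigma^4n^2/\delta^4\rceil$ rounds with $h=2\sigma^2n\delta/(\bar R\sqrt J)$ to get $J^{-1}\sum_t\langle G^t,\Sigma\rangle\le\bar R/(1-\delta)+\delta\bar R\le(1+3\delta)\bar R$. The required procedure uses the design and weights of a uniformly chosen round.
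\end{proof}

By Lemma~\ref{lem:lower}, the design of any procedure can serve as the oracle. Hence linear procedures come arbitrarily close to $a_\theta$.

\begin{lemma}\label{lem:lift}
Let $K$ be a symmetric $N\times N$ matrix of nonnegative integers with all row sums equal to $d_0\ge1$, and let $q>\max(3,d_0)$ be prime. There is an explicit simple $d_0(q-1)$-regular network $G_q(K)$ on $\{1,\ldots,N\}\times\mathbb F_q^2$ with $\|P-\bar P\|\le4/\sqrt q$, where $\bar P=(K/d_0)\otimes(11^\T/q^2)$. The two matrices agree on vectors that are constant on communities, and $\Delta_n\le d_0/q$.
\end{lemma}
\begin{proof}
Join $(i,u)$ and $(j,u')$ when $u-u'=(t,t^3+ct)$ for some $t\ne0$ and $c\in\{1,\ldots,K_{ij}\}$. These $K_{ij}(q-1)$ differences are distinct, nonzero and closed under negation. The Fourier transform on $\mathbb F_q^2$ splits $P$ into $N\times N$ blocks, and the trivial character gives $K/d_0$.

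Weil's (1948) bound states that a nontrivial additive character of $\mathbb F_q$, summed over the values of a polynomial of degree $r$ with $1\le r<q$, has modulus at most $(r-1)\sqrt q$. So the $(i,j)$ entry of every other block has modulus at most $(K_{ij}/d_0)(2\sqrt q+1)/(q-1)$. Since $K/d_0$ is doubly stochastic, such a block has norm at most $4/\sqrt q$.
\end{proof}

\section{Proofs for Section~\ref{sec:theo}}
\subsection{Proof of Theorem~\ref{thm:price}}
We use the bound $a_\theta^2=O(D_{\max})$, which is proved independently in \eqref{equ:aupper} below. Put $b=\sigma/\sqrt2$. Fix $\theta$, set $a=(1+\Delta_n)a_\theta\ge1$, and apply Steps 1--3 to a linear procedure with risk at most $a^2$. Thus $k=a/(a+b)$. We first analyze one draw, before the acceptance test.

Given $(y,w)$, the $\xi_i$ are independent with mean zero and variance $1-k$, and $|\xi_i|\le2$. By calibration, the first row of $H-I$ is
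$$
(n\sqrt k)^{-1}\big(w^\T P\xi,\ \ w^\T(I-c_{\theta,1}P)\xi\big).
$$
Since $I\in\C$, we have $\E\|w\|^2\le na^2$. So this row has expected squared norm $O\{\|P\|^2a^2/(nk)\}$.

For the second row, let $F$ be $\Pi P$ or $\Pi$, and write $\xi^\T Fx=\sqrt k\,\xi^\T Fy+\xi^\T F\xi$. The first term has second moment at most $(1-k)n\|P\|^2$. The second has conditional mean $(1-k)\tr F$ and conditional variance at most $4(1-k)\|F\|_F^2\le4(1-k)n$. Since $\tr(\Pi P)=-1$ and $\tr\Pi=n-1$, the second row of $H-I$ has expected squared norm $O[\|P\|^2/\{n(1-k)\}]$.

The rows of $P$ sum to one and its columns to at most $D_{\max}/D_{\min}$, so $\|P\|^2\le D_{\max}/D_{\min}$. Therefore $\E\|H-I\|_F^2=O(\|P\|^2a^2/n)=O(\Delta_n)$. By Markov's inequality, a draw is rejected with probability $O(\Delta_n^{1/3})$.

We have $\beta x+\gamma Px=\theta Px+\beta(x-c_{\theta,1}Px)$ and $Z^\T1_n=0$. So the estimators in Step 3 are calibrated, and their error is $2H^{-1}u/\sqrt n$, where $u=Z^\T\epsilon/\sqrt n$. Before conditioning on acceptance,
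$$
\E u_1^2\le\frac{a^2}k=a(a+b),\qquad\E u_2^2\le\frac{\sigma^2}{1-k}=2b(a+b),\qquad\E u_1u_2=0 .
$$
On acceptance $\|H^{-1}-I\|=O(\Delta_n^{1/3})$, and conditioning inflates second moments by a factor of at most $1+O(\Delta_n^{1/3})$. Also $\E\|u\|^2=O\{a(a+b)\}$. Write $t=a+b$. Up to a factor $1+O(\Delta_n^{1/3})$, the risk is therefore at most
\begin{equation}\label{equ:pair}
t^2-bt\quad\text{for }\theta,\qquad t^2+bt\quad\text{for the other effect}.
\end{equation}
Applying this to each effect in turn proves the last sentence of the theorem.

Label the effects $1$ and $2$ so that their values of $t$ satisfy $t_1\le t_2$, and put $d=t_2^2-t_1^2$. Use the two modified procedures with probabilities proportional to $q_1=d+bt_2$ and $q_2=bt_1$. The averaged bounds \eqref{equ:pair} exceed $t_1^2$ and $t_2^2$, respectively, by $(q_1+q_2)^{-1}$ times
$$
-q_1bt_1+q_2(d+bt_2)=0\qquad\text{and}\qquad q_1(bt_1-d)-q_2bt_2=d\{b(t_1-t_2)-d\}\le0 .
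$$
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Index eight communities by $\{\pm1\}^3$. Let $K$ be the permutation matrix that exchanges the last two coordinates, and take $G_q(K)$ with $q\to\infty$. The label vectors $g_1,g_2,g_3\in\{\pm1\}^n$ satisfy $Pg_1=g_1$, $Pg_2=g_3$ and $Pg_3=g_2$.

Let $Q_1$ project onto the span of $g_1$ and $g_3$. Let $Q_2$ project onto the vectors that are constant on communities and orthogonal to $1_n,g_1,g_3$. Fix $a\ge4$, and let $\C$ be the segment from $I$ to
$$
\Sigma_1=I+(a^2-1)Q_1+\sqrt n\,Q_2 .
$$
Then $\sigma\to1$, and every member of $\C$ is $\preceq\Sigma_1$.

For an assignment $x$, let $f\in[-1,1]^8$ be its vector of community means. Put $\nu=1-\|f\|^2/8$ and $z_j=g_j^\T x/n$, which are functions of $f$. By Lemma~\ref{lem:lift}, uniformly in $x$,
$$
M(x;\Sigma_1)=M^0(f)+o(1),\qquad
M^0(f)=\nu e_1e_1^\T+a^{-2}\big\{z_1^2c_\tau c_\tau^\T+(z_3,z_2)^\T(z_3,z_2)\big\}.
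$$
For $k\in(0,1)$, the community means of $\sqrt k\,g_1$ give a nonsingular $M^0$ with $v_\tau=a^2/k$. Those of $\sqrt k\,g_2$ give a nonsingular $M^0$ with $v_\gamma=a^2/k$. Every $f$ is approximated by assignments, so $\limsup a_\theta\le a$ for both effects.

We now bound $\ell=(v_\tau+v_\gamma)/2$ from below at an arbitrary $M^0(f)$. Write $z_1^2+z_2^2=1-\eta$, so that $\nu\le\eta$ by Bessel's inequality. If $\eta\ge2/a$, the first term of \eqref{equ:v} already gives $\ell\ge a^2+2a$. Otherwise \eqref{equ:v} gives
$$
\ell=\frac{a^2}{1-\eta}+\frac{t^2+(1-t)^2}{2S},\qquad t=\frac{z_1^2+z_2z_3}{1-\eta},\qquad S=\nu+\frac{z_1^2(z_2-z_3)^2}{a^2(1-\eta)} .
$$
For $i\ne j$ we have $|z_i|+|z_j|\le1$, because $\|g_i\pm g_j\|_1=n$. Hence one of $|z_1|,|z_2|$ is at least $1-\eta$, and the other one and $|z_3|$ are at most $\eta$. It follows that $t$ is within $O(\eta)$ of $0$ or $1$, and $S\le\eta+O(\eta^2)$, with absolute constants. If $\eta=0$ then $\ell=\infty$. If $\eta>0$ then
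$$
\ell\ge a^2+a^2\eta+\frac1{2\eta}-O(1)\ge a^2+\sqrt2\,a-O(1).
$$
By compactness, lower semicontinuity and Lemma~\ref{lem:lower}, for large $q$ every procedure has $\max_\theta\sqrt{R_\theta}\ge a+1/\sqrt2-O(1/a)$. Choose $a$ large in terms of $c$, and discard finitely many $q$.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}
Fix an assignment $y$ and $\lambda\in(0,1]$. Put $h=y^\T Py/n$, $s=\|Py\|^2/n$, $g=s-h^2$ and $r=1-h$. Independently in each cluster, use $y$ with probability $\lambda$ and $1_n$ otherwise, and multiply by a fair random sign. Call the result $x$.

Deleting the entries of $P$ that cross clusters changes coordinate $i$ of the image of any sign vector by at most $r_i$. After this deletion, the averages of $x_i$, $(Px)_i$, $x_i(Px)_i$ and $(Px)_i^2$ are sums of independent cluster contributions. Their variances are at most the largest cluster size divided by $n$. So some realization satisfies, uniformly in $y$ and $\lambda$,
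$$
M(x;I)=M_\lambda+o(1),\qquad M_\lambda=\lambda\begin{pmatrix}1&h\\h&s\end{pmatrix}+(1-\lambda)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
When $M_\lambda$ is nonsingular, \eqref{equ:v} evaluated at $M_\lambda$ gives
$$
1/v_\gamma=\det M_\lambda=\lambda g+\lambda(1-\lambda)r^2,\qquad1/v_\tau=1-\lambda r^2/(g+r^2).
$$
Since $\tr P=0$, some $y$ has $h\le0$. Using it with $\lambda=1/2$ shows that $a_\gamma^2\le4+o(1)$.

Now let $y$ minimize $v_\gamma(\cdot\,;I)$, whose minimum is $a_\gamma^2$ by Lemma~\ref{lem:lower}. Omitting the intercept can only increase a residual sum of squares, so $g\ge a_\gamma^{-2}\ge1/4-o(1)$. If $r^2\le z(g+r^2)$, take $\lambda=1$, which gives $1/v_\tau\ge1-z$ and $1/v_\gamma=g$. Otherwise take $\lambda=z(g+r^2)/r^2$, which gives $1/v_\tau=1-z$ and
$$
1/v_\gamma=z(1-z)(g+r^2)^2/r^2\ge4z(1-z)g .
$$
In both cases $\det M_\lambda$ stays away from zero, so the $o(1)$ perturbation changes the variances by a factor $1+o(1)$. Since $a_\tau\ge1$, the upper bounds follow.

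On cliques, let $u$ and $u'$ be the between-clique and within-clique variances of $x$, so that $u+u'\le1$. With $\mu=1/(m-1)$ we have $M=u\,c_\tau c_\tau^\T+u'(1,-\mu)^\T(1,-\mu)$. Hence $v_\tau=1/u$ and $v_\gamma=(1+\mu)^{-2}(1/u+1/u')$. In particular $a_\tau\to1$ and $a_\gamma\to2$. For any procedure, Lemma~\ref{lem:lower} and Jensen's inequality give $R_\tau\ge1/\bar u$ and $R_\gamma\ge(1+\mu)^{-2}/\{\bar u(1-\bar u)\}$, where $\bar u=\E u$. The assumed bound on $R_\tau$ forces $\bar u\ge1-z-o(1)$, and so $\bar u(1-\bar u)\le z(1-z)+o(1)$.\qed

\section{Proofs for Section~\ref{sec:alg}}
We use Nesterov's (1998) theorem in its dual form. For $Q\succeq0$, the least trace of a diagonal matrix $\Lambda\succeq Q$ lies between $\max_{x\in\{\pm1\}^n}x^\T Qx$ and $\pi/2$ times this maximum. A matrix $\Lambda$ with trace at most twice the maximum can therefore be found in polynomial time.

\subsection{Proof of Theorem~\ref{thm:round}}
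For symmetric $X$ define $\Gamma[X]_{kl}=\tr(B_kXB_l^\T)$. This map is linear, preserves $\succeq$, and satisfies $\Gamma[xx^\T]=\Gamma(x)$. By convexity, $\|B_kf\|\le1$ on $[-1,1]^n$. Compute diagonal matrices $\Lambda_k\succeq B_k^\T B_k$ of trace $2$, and put $W=\sum_k\Lambda_k/(2p)$. Then
\begin{equation}\label{equ:W}
\tr W=1,\qquad\|B_kz\|^2\le2p\|W^{1/2}z\|^2\quad\text{for all }z\in\mathbb R^n.
\end{equation}
Let $\mathcal S=\{(m,X):X\succeq mm^\T,\ X_{jj}=1\text{ for all }j\}$. This compact convex set is described by a linear matrix inequality.

\begin{lemma}[Removing dominant directions]\label{lem:search}
Let $\eta\in(0,1)$, and let $N$ be a symmetric $p\times p$ matrix with $N\preceq\Gamma(y)$ for some unknown sign vector $y$. By solving a number of semidefinite programs that depends only on $\eta$, one can find $(m,X)\in\mathcal S$ with
\begin{equation}\label{equ:relaxed}
\Gamma[X]\succeq N-2\eta I,\qquad W^{1/2}(X-mm^\T)W^{1/2}\preceq2\eta I .
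\end{equation}
\end{lemma}
\begin{proof}
For a center $u\in\mathbb R^n$ define
$$
S_u(m,X)=W^{1/2}(X-mm^\T)W^{1/2}+(W^{1/2}m-u)(W^{1/2}m-u)^\T .
$$
The terms quadratic in $m$ cancel, so $S_u$ is affine in $(m,X)$. Minimize over $\mathcal S$ the larger of $\lambda_{\max}(S_u)$ and $\lambda_{\max}(N-\Gamma[X])$, to duality gap at most $\eta$. If the value found is at most $2\eta$, then \eqref{equ:relaxed} holds and we stop. Otherwise the dual solution gives $H,H'\succeq0$ with $\tr H+\tr H'=1$ and
$$
\langle H,S_u(m,X)\rangle+\langle H',N-\Gamma[X]\rangle\ge\eta\qquad\text{for all }(m,X)\in\mathcal S .
$$
In that case branch to the centers $u\pm\sqrt{\eta/2}\,v$, where $v$ ranges over the members of an orthonormal eigenbasis of $H$ whose eigenvalues are at least $\eta/2$. There are at most $4/\eta$ branches. Start from $u=0$ and explore to depth $2/\eta$.

To see that the search stops, put $r=W^{1/2}y-u$. At the root $\|r\|=1$. At a branching node with $\|r\|\le1$, evaluating the dual inequality at $(y,yy^\T)$ gives $r^\T Hr\ge\eta$. Eigenvalues below $\eta/2$ contribute at most $\eta/2$ to this form. Since $\tr H\le1$, some retained eigenvector has $(v^\T r)^2\ge\eta/2$. One of its two branches decreases $\|r\|^2$ by at least $\eta/2$. This can happen at most $2/\eta$ times.
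\end{proof}

\begin{lemma}[Equal shrinkage]\label{lem:gauss}
Let $(m,X)\in\mathcal S$ satisfy the second inequality in \eqref{equ:relaxed}. Let $\omega>0$ and $c=\{2/(\pi+\pi\omega^2)\}^{1/2}$. One can sample $f\in[-1,1]^n$ with
$$
\E ff^\T\succeq c^2X,\qquad\E\|\Gamma(f)-\E\Gamma(f)\|_F^2\le16p^3\eta/\omega^2 .
$$
\end{lemma}
\begin{proof}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(t)=(2\Phi(t)-1,\,2\phi(t))$. For $t\ge0$,
$$
\frac{d}{dt}\|\psi(t)\|^2=4\phi(t)\{2\Phi(t)-1-2t\phi(t)\}\ge0 .
$$
By symmetry, $\|\psi(t)\|^2\ge\|\psi(0)\|^2=2/\pi$ for all $t$.

Put $s_j=(1-m_j^2+\omega^2)^{1/2}$. The ratio $\psi_1/\psi_2$ maps $\mathbb R$ onto $\mathbb R$, so there is $t_j$ with $\psi(t_j)$ a positive multiple of $(m_j,s_j)$. The vector $c(m_j,s_j)$ has squared norm $2/\pi$. Hence
$$
\kappa_j\psi(t_j)=c\,(m_j,s_j)\qquad\text{for some }\kappa_j\in(0,1].
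$$
Draw $\xi\sim N(0,V)$, where $V=X-mm^\T$, and set
$$
f_j=\kappa_j\Big\{2\Phi\Big(\frac{\xi_j+s_jt_j}{\omega}\Big)-1\Big\}.
$$
Write $f_j'$ for the derivative in $\xi_j$, so that $|f_j'|\le1/\omega$. Since $V_{jj}+\omega^2=s_j^2$, we have $\E\Phi\{(\xi_j+\mu)/\omega\}=\Phi(\mu/s_j)$ for every $\mu$. Therefore $\E f_j=\kappa_j\psi_1(t_j)=cm_j$ and $\E f_j'=\kappa_j\psi_2(t_j)/s_j=c$. Gaussian integration by parts gives $\E f\xi^\T=cV$. So $f-c(m+\xi)$ has mean zero and is uncorrelated with $\xi$. It follows that $\E ff^\T\succeq c^2(mm^\T+V)=c^2X$.

The gradient of $\Gamma_{kl}(f)$ in $\xi$ is $\diag(f')(B_k^\T B_lf+B_l^\T B_kf)$. Diagonal matrices commute, so \eqref{equ:W} and \eqref{equ:relaxed} give
$$
\|B_k\diag(f')V^{1/2}\|^2\le2p\,\omega^{-2}\|W^{1/2}V^{1/2}\|^2\le4p\eta/\omega^2 .
$$
The Gaussian Poincar\'e inequality now yields $\Var\,\Gamma_{kl}(f)\le16p\eta/\omega^2$. Sum over $k$ and $l$.
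\end{proof}

\begin{lemma}[Independent rounding]\label{lem:indep}
Let $f\in[-1,1]^n$, and let $x$ have independent signs with mean $f$. With probability at least $1/2$,
$$
\Gamma(x)\succeq\Gamma(f)+\Gamma[\diag(1-f_j^2)]-4p\sqrt\iota\,I .
$$
\end{lemma}
\begin{proof}
The first two terms sum to $\E\Gamma(x)$. Fix $k,l$. Let $Q=(B_k^\T B_l+B_l^\T B_k)/2$, and let $Q^\circ$ be $Q$ with its diagonal removed. Testing against sign vectors gives $\|Qe_j\|_1\le\iota$ and $\|Qx\|_1\le1$. Averaging $\|B_kx\|^2$ over the cube gives $\|B_k\|_F\le1$, so $\sum_j|Q_{jj}|\le1$. Thus $\|Q^\circ x\|_\infty\le\iota$ and $\|Q^\circ x\|_1\le2$. By the Efron--Stein inequality, $\Var(x^\T Qx)\le4\E\|Q^\circ x\|^2\le8\iota$. Sum over $k,l$ and apply Markov's inequality.
\end{proof}

To finish, put $\zeta=\delta/5$ and $\omega^2=\zeta/p$. Choose $\eta$ and $\iota$ so that $2\eta$, $(32p^3\eta)^{1/2}/\omega$ and $4p\sqrt\iota$ are at most $\zeta$. Since $0\preceq\Gamma(y)\preceq pI$, there is a finite set of targets $N$, depending only on $p$ and $\zeta$, such that every $y$ has a target with $\Gamma(y)-\zeta I\preceq N\preceq\Gamma(y)$.

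Run Lemma~\ref{lem:search} for each target, and discard the targets for which it finds nothing. For the others, sample $f$ by Lemma~\ref{lem:gauss} and then $x$ by Lemma~\ref{lem:indep}. With probability at least $1/4$ we have $\Gamma(x)\succeq c^2\Gamma[X]-2\zeta I$. This can be checked, so repeat until it holds and put $x$ on the list. For the target belonging to $y$,
$$
\Gamma(x)\succeq c^2\Gamma(y)-4\zeta I\succeq(2/\pi)\Gamma(y)-5\zeta I .
$$
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}
Let $\delta\le1/10$. It suffices to obtain the factor $\pi/2+O(\delta)$. Fix $\Sigma_\tau,\Sigma_\gamma\in\C_\delta$. Dividing both by $\delta$ does not change ratios of variances, so assume that each satisfies $\Sigma\succeq I$ and $\tr\Sigma\le Ln$, where $L=\sigma^2/\delta$. All $o(1)$ terms below are uniform over such matrices and over assignments.

\emph{Step 1: normalization.} Consider one of the two matrices. Then $\Omega\preceq I$. Compute a diagonal $\Lambda\succeq P^\T\Omega P/n$ with $\lambda:=\tr\Lambda\le2\max_xM_{22}(x;\Sigma)\le2$, and set
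$$
B_1=\Omega^{1/2}/\sqrt n,\qquad B_2=\Omega^{1/2}P/\sqrt{n\lambda}.
$$
Both matrices map the cube into the unit ball, and $\max_x\|B_2x\|^2\ge1/2$. Their Gram matrix $\Gamma(x)$ is a diagonal rescaling of $M(x;\Sigma)$, and
\begin{equation}\label{equ:sandwich}
1/\Gamma_{22}(x)\le\lambda\,v_\theta(x;\Sigma)\le3/\lambda_{\min}\{\Gamma(x)\}.
\end{equation}
Since $\Pi=(\Pi\Sigma\Pi)^{1/2}\Omega^{1/2}$, the Cauchy--Schwarz inequality gives, for every $n\times n$ matrix $F$,
\begin{equation}\label{equ:trace}
\{\tr(\Pi F)\}^2\le Ln\,\|\Omega^{1/2}F\|_F^2 .
\end{equation}

Let $p_j$ be the $j$th column sum of $P$, so that $\sum_jp_j=n$. For large $n$ we have $D_{\max}\le n/2$, and hence $\|\Pi Pe_j\|^2\ge p_j^2(1/D_j-1/n)\ge p_j^2/(2D_{\max})$. Apply \eqref{equ:trace} to $F=PU^\T$, where $U$ has columns $\Pi Pe_j/\|\Pi Pe_j\|$. The trace equals $\sum_j\|\Pi Pe_j\|$, and $\|\Omega^{1/2}F\|_F^2\le n\tr(\Lambda U^\T U)=n\lambda$. Therefore
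\begin{equation}\label{equ:lambda}
\lambda\ge1/(2LD_{\max}).
\end{equation}
As $\|Pe_j\|^2\le D_{\max}/D_{\min}^2$, we obtain $\|B_2e_j\|^2\le2L\Delta_n$. Also $\|B_1e_j\|^2\le1/n$. So the column condition of Theorem~\ref{thm:round} holds with $\iota=o(1)$.

Next apply \eqref{equ:trace} to $F=t_1I+t_2P/\sqrt\lambda$. This gives $\Gamma[I]\succeq dd^\T/L$ with $d=(1-1/n,\,-1/(n\sqrt\lambda))^\T$. By \eqref{equ:lambda},
\begin{equation}\label{equ:noise}
\Gamma[I]\succeq e_1e_1^\T/L-o(1)I .
\end{equation}
From now on a superscript $\theta$ marks the objects built from $\Sigma_\theta$.

\emph{Step 2: avoiding singular competitors.} We claim that there is $\kappa=\kappa(\delta,L)>0$ such that, for large $n$, every assignment $y$ has a companion $y'$ with
\begin{equation}\label{equ:floor}
\Gamma^\theta(y')\succeq\kappa I,\qquad v_\theta(y';\Sigma_\theta)\le v_\theta(y;\Sigma_\theta)/(1-6\delta)\qquad\text{for both effects}.
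\end{equation}
We use the following fact, obtained by dividing the determinant by the trace. If $G\succeq0$ is $2\times2$ with diagonal entries at most one, and $b\in(0,1]$, then
\begin{equation}\label{equ:two}
G+b\,e_1e_1^\T\succeq(bG_{22}/3)I .
\end{equation}

There is $z\in[-1,1]^n$ with $\|B_2^\theta z\|\ge1/6$ for both effects. Indeed, take a maximizer for each effect; if neither works, their average does. Put $\varrho=\delta/(50L)$. One of the three intervals $(\varrho^{2j+2},\varrho^{2j})$, $j=0,1,2$, contains neither of the two numbers $\|B_2^\theta y\|$. For that $j$, let $\eta=\varrho^{2j+1}$ and $f=(1-2\delta)y+\eta z$. Then $1-f_i^2\ge\delta$ for all $i$. Lemma~\ref{lem:indep}, applied to all four matrices, and \eqref{equ:noise} give an assignment $y'$ with
$$
\Gamma^\theta(y')\succeq\Gamma^\theta(f)+(\delta/L)e_1e_1^\T-o(1)I\qquad\text{for both effects}.
$$
Fix an effect and drop the superscript. There are two cases.

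If $\|B_2y\|\ge\eta/\varrho$, use $\|u+u'\|^2\ge(1-\delta)\|u\|^2-\|u'\|^2/\delta$ and $\Gamma(z)\preceq2I$ to get $\Gamma(f)\succeq(1-5\delta)\Gamma(y)-(2\eta^2/\delta)I$. By \eqref{equ:two},
$$
\Gamma(y')\succeq(1-6\delta)\Gamma(y)+\Big(\frac{\delta}{3L\varrho^2}-\frac2\delta\Big)\eta^2I-o(1)I\succeq(1-6\delta)\Gamma(y)+\eta^2I .
$$

If $\|B_2y\|\le\eta\varrho$, then $\|B_2f\|\ge\eta/7$. So \eqref{equ:two} gives $\Gamma(y')\succeq\{\delta\eta^2/(150L)\}I$ for large $n$. By \eqref{equ:sandwich},
$$
\lambda v_\theta(y')\le450L/(\delta\eta^2)\le(\eta\varrho)^{-2}\le\lambda v_\theta(y).
$$
This proves \eqref{equ:floor} with $\kappa=\delta\varrho^{10}/(150L)$.

In particular, \eqref{equ:sandwich} and \eqref{equ:lambda} give $v_\theta(y';\Sigma_\theta)\le6LD_{\max}/\kappa$. Lemma~\ref{lem:online} with $\delta=1/10$ therefore yields the bound used earlier,
\begin{equation}\label{equ:aupper}
a_\theta^2=O(D_{\max}).
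\end{equation}

\emph{Step 3: the oracle.} Apply Theorem~\ref{thm:round} to $B_1^\tau,B_2^\tau,B_1^\gamma,B_2^\gamma$ with tolerance $\delta\kappa$, and pass to the two diagonal blocks. By \eqref{equ:floor}, for every $y$ the list contains one $x$ with $\Gamma^\theta(x)\succeq(2/\pi-\delta)\Gamma^\theta(y')$ for both effects. Hence
$$
v_\theta(x;\Sigma_\theta)\le c_\delta\,v_\theta(y;\Sigma_\theta)\quad\text{for both effects},\qquad c_\delta=\{(2/\pi-\delta)(1-6\delta)\}^{-1}.
$$
Return to the original scale. If $(\bar R_\tau,\bar R_\gamma)$ is attainable, Lemma~\ref{lem:lower} gives a distribution of $y$ with $\E\,v_\theta(y;\Sigma_\theta)\le\bar R_\theta$ for both effects. Replacing each $y$ by its $x$ gives a distribution on the nonsingular members of the list with $\E\,v_\theta(x;\Sigma_\theta)\le c_\delta\bar R_\theta$ for both effects.

Finding such a distribution is a linear program of bounded size. Use it as the oracle in Lemma~\ref{lem:online}. If the program is ever infeasible, report that the pair is not attainable. Otherwise the output has $R_\theta\le(1+3\delta)c_\delta\bar R_\theta=\{\pi/2+O(\delta)\}\bar R_\theta$.\qed

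\subsection{Proof of Theorem~\ref{thm:hard}}
For an $l\times l$ matrix $B$, let $\mathrm{OPT}(B)=\max_{f\in[-1,1]^l}\|Bf\|^2$. This is the squared norm of $B^\T$ as a map from $\ell_2$ to $\ell_1$. By Theorem 1.3 of Bri\"et et al.\ (2017), approximating it within any constant factor below $\pi/2$ is NP-hard; rectangular instances can be padded with zeros.

Fix a small $\delta>0$. Scale $B$ so that its largest entry has modulus one, which makes $\mathrm{OPT}(B)\ge1$. Rounding the entries to multiples of $1/L$ changes $\mathrm{OPT}(B)^{1/2}$ by at most $l^{3/2}/L$. After rescaling, and at the cost of a factor $1+O(\delta)$, we may thus assume that $B$ is a nonzero integer matrix with entries bounded by $L=\lceil l^{3/2}/\delta\rceil$.

Let $\tilde B=[B,\ldots,B]$ consist of $k=\lceil l^3L^2/\delta\rceil$ copies, let $N=(k+1)l$, and let
$$
S=\begin{pmatrix}0&\tilde B\\\tilde B^\T&0\end{pmatrix}.
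$$
Then
$$
\max_{f\in[-1,1]^N}\|Sf\|^2=k^2\,\mathrm{OPT}(B)+k\,\mathrm{OPT}(B^\T)\le(1+\delta)k^2\,\mathrm{OPT}(B).
$$
Take $2N$ communities $(i,t)$ with $t=\pm1$, and let $K_{(i,t),(j,t')}=L'+tt'S_{ij}$, where $L'=\lceil L/\delta\rceil$. The row sums equal $2NL'$, so we can form $G_q(K)$. Put
$$
s=\frac{k^2\,\mathrm{OPT}(B)}{N^3L'^2},\qquad\text{so that}\qquad\frac1{N^3L'^2}\le s\le\delta^2 .
$$
Choose a prime $q$ of polynomial size with $q^{-1/2}\le\delta/(N^3L'^2)$ and $2NL'/q\le\Delta$.

For an assignment $x$, let $f_i$ be half the difference between its means on $(i,1)$ and $(i,-1)$. On community $(i,t)$, the vector $\Pi\bar Px$ equals $t(Sf)_i/(NL')$. By Lemma~\ref{lem:lift},
$$
M_{22}=\frac{\|Sf\|^2}{N^3L'^2}+O(\delta s),\qquad M_{12}=\frac{f^\T Sf}{N^2L'}+O(\delta s).
$$
So every assignment has $v_\theta\ge1/M_{22}\ge\{1-O(\delta)\}/s$ for both effects.

Conversely, let $f^*$ attain $\mathrm{OPT}(B)$ and take $f=(0,f^*,\ldots,f^*)$, for which $f^\T Sf=0$. Choose $x$ whose mean on community $(i,t)$ is within $O(q^{-2})$ of $tf_i$. Then $M=\diag(1,s)+O(\delta s)$, so both variances are $\{1+O(\delta)\}/s$.

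By Lemma~\ref{lem:lower}, each of the three quantities in the theorem equals $\{1+O(\delta)\}/s$. Approximating one of them within $c$ thus approximates $\mathrm{OPT}(B)$ within $c\{1+O(\delta)\}$, which is below $\pi/2$ for small $\delta$. Finally, an algorithm as in Theorem~\ref{thm:alg} with a constant below $\pi/2$ would give such an approximation, by bisection over the targets $(R,R)$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baird, S., Bohren, J.~A., McIntosh, C., and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics}, 100.

Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}.

Basse, G.~W. and Airoldi, E.~M. (2018). Model-assisted design of experiments in the presence of network-correlated outcomes. \emph{Biometrika}, 105.

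Bhangale, A., Khot, S., Kopparty, S., Sachdeva, S., and Thiruvenkatachari, D. (2018). Near-optimal approximation algorithm for simultaneous Max-Cut. \emph{SODA}.

Bhat, N., Farias, V.~F., Moallemi, C.~C., and Sinha, D. (2020). Near-optimal A-B testing. \emph{Management Science}, 66.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica}, 91.

Borusyak, K., Hull, P., and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Bri\"et, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13. arXiv:1412.4413.

Eckles, D., Karrer, B., and Ugander, J. (2017). Design and analysis of experiments in networks: Reducing bias from interference. \emph{Journal of Causal Inference}, 5.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica}, 19.

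Hudgens, M.~G. and Halloran, M.~E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association}, 103.

Kandiros, V., Harshaw, C., and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2025). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Liu, X., Hu, F., and Zhang, J. (2026). Estimating treatment and spillover effects with the ego-cluster experimental design. arXiv:2605.00534.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9.

Parker, B.~M., Gilmour, S.~G., and Schormans, J. (2017). Optimal design of experiments on connected units with application to social networks. \emph{Journal of the Royal Statistical Society, Series C}, 66.

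Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Saint-Jacques, G., Varshney, M., Simpson, J., and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

Thiyageswaran, V., Kokot, A., Brennan, J., Meil\u{a}, M., Yu, C.~L., and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Ugander, J., Karrer, B., Backstrom, L., and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. \emph{KDD}.

Weil, A. (1948). On some exponential sums. \emph{Proceedings of the National Academy of Sciences}, 34.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\par\endgroup

\end{document}
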